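# Computing the Consistency Horizon of P-time Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horizon of a P-time event graph (P-TEG) is the largest number of times that all its transitions can fire without violating a time window. It is infinite exactly when the P-TEG is weakly consistent. For P-TEGs with $n$ transitions and at most one initial token per place, we compute the horizon exactly in $\tilde O(n^3)$ operations, whatever the time windows. The algorithm is deterministic, and it is strongly polynomial if a single rounding operation is allowed; rounding cannot be avoided. With recent algorithms for max-plus matrix multiplication, the cost drops to $O(n^{3-\varepsilon})$ real-RAM operations for some $\varepsilon>0$. This strengthens a theorem of Zorzenon, Balun and Raisch, which decides only whether the horizon is infinite. When markings are arbitrary and written in binary, weak consistency remains decidable in polynomial time, whereas comparing the horizon with a given number is PSPACE-complete.

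## 1. Introduction

P-time event graphs (P-TEGs) model repetitive processes in which every task has a minimum and a maximum duration. Some P-TEGs cannot run forever: however the firings are scheduled, a token eventually overstays its time window and dies. One then wants to know how many firings are possible, since this is the largest batch that can be produced without a restart. We call this number the *horizon* and denote it by $H$.

Consider a P-TEG with $n$ transitions and at most one initial token per place. Declerck [7] showed that a prescribed number $K$ of firings can be tested in time $O(Kn^3)$. Zorzenon, Balun and Raisch [19] called a P-TEG *weakly consistent* when $H=\infty$, and proved that weak consistency (WC) can be verified in strongly polynomial time $O(n^9)$. For a finite horizon they obtained a pseudo-polynomial algorithm, and they asked for a polynomial one. Zorzenon and Raisch [20] later reported the bound $O(n^7)$ for WC, and decided the existence of an infinite trajectory in time $O(n^5)$.

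More can be extracted from neighboring literature. A duality argument in the spirit of [6, 12, 14], recalled in Section 5, reduces WC to a circuit problem with one parameter. Problems of this type admit near-cubic algorithms [4, 13], but the reduction does not determine a finite $H$. In program verification, the inequalities of a P-TEG are known as difference bounds relations. The fast exponentiation of Bozga, Iosif and Konečný [3] tests $K$ firings in $O(n^3\log K)$ operations. Together with the upper bound on $H$ in [19], this already gives a *weakly* polynomial answer to the question above. Konečný [11] describes all powers of an integer difference bounds relation by a Presburger formula, built from $O(n^8)$ path schemes. To our knowledge, no algorithm for $H$ has been given whose number of operations is independent of the time windows.

We give such an algorithm (Theorem 9). For at most one token per place, it computes $H\in\mathbb N_0\cup\{\infty\}$ in
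$$\tilde O\big(n^{2+1/(4-c)}\big)$$
operations, at most one of which is a rounding. Here $c$ is any exponent for deterministic max-plus multiplication of real matrices. The schoolbook product gives $\tilde O(n^3)$, and the products of [5, 8] give $O(n^{3-\varepsilon})$. The main step is to show that a large horizon differs by $O(n^2)$ from the value of a single ratio problem on a graph with $2n$ nodes. This additive error does not depend on the time windows, so $O(\log n)$ further tests determine $H$.

Some restriction on the marking is needed unless P = PSPACE: with markings written in binary, deciding whether $H\le K$ is PSPACE-complete (Theorem 10).

### Notation

We write $\mathbb N_0=\{0,1,\dots\}$ and $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. The symbol $\tilde O$ hides factors polylogarithmic in $n$. Matrices are compared entrywise.

## 2. P-time event graphs

This section fixes the model and its graph-theoretical description, following [19].

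### 2.1 Description and dynamics

A P-TEG consists of transitions $t_1,\dots,t_n$ and finitely many places. Each place $p$ has one upstream transition, one downstream transition, an initial marking $\mu_p\in\mathbb N_0$, and a time window $[\tau_p^-,\tau_p^+]$. The bounds are non-negative, and $\tau_p^+$ may be infinite.

Let $x_i(k)\in\mathbb R$ be the time of the $(k+1)$st firing of $t_i$. A finite trajectory $x(0),\dots,x(K)$ is *consistent* if it is non-decreasing and, for each place $p$ from $t_j$ to $t_i$,
$$\tau_p^-\le x_i(k+\mu_p)-x_j(k)\le\tau_p^+\qquad(0\le k\le K-\mu_p).\tag{1}$$

Except in Section 5, we assume $\mu_p\in\{0,1\}$. The input then consists of four $n\times n$ matrices. For $\mu\in\{0,1\}$, the entries $A^\mu_{ij}$ and $B^\mu_{ij}$ are the tightest lower and upper bounds among the places from $t_j$ to $t_i$ with $\mu$ tokens. They are $-\infty$ and $\infty$ if there is no such place.

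### 2.2 Max-plus algebra and periodic graphs

For matrices over $\mathbb R_{\max}$, let $(R\oplus S)_{ij}=\max(R_{ij},S_{ij})$ and $(RS)_{ij}=\max_k(R_{ik}+S_{kj})$. All products and powers of matrices are max-plus ones, and $E$ is the identity for this product. The sign $+$ and multiplication by a scalar have their usual meaning.

The precedence graph $\mathcal G(R)$ of a square matrix $R$ has an arc $j\to i$ of weight $R_{ij}$ whenever $R_{ij}$ is finite. Paths may repeat nodes. A circuit is a closed path of positive length, and it is *elementary* if it repeats no node other than its endpoint. A path $\rho$ has length $|\rho|$ and weight $w_\rho$, and the *mean* of a circuit is $w_\rho/|\rho|$.

We write $R\in\Gamma$ if $\mathcal G(R)$ has no circuit of positive weight. Let $N$ be the least power of two that is at least the size of $R$. Then $R\in\Gamma$ if and only if $(E\oplus R)^N$ has zero diagonal, in which case this matrix is $R^*=\bigoplus_{s\ge0}R^s$. The test and the star therefore cost logarithmically many products.

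Put
$$P=-(B^1)^\top,\qquad I=A^1\oplus E,\qquad C=A^0\oplus\big(-(B^0)^\top\big).$$
The *periodic graph* has nodes $(i,z)$, with *row* $i\in\{1,\dots,n\}$ and *column* $z\in\mathbb Z$. From $(j,z)$ there are arcs to $(i,z-1)$, $(i,z)$ and $(i,z+1)$, of weights $P_{ij}$, $C_{ij}$ and $I_{ij}$ respectively, whenever these are finite. The *strip* $[a,b]$ is the subgraph induced by columns $a,\dots,b$, and its *width* is $b-a$. Strips of equal width are isomorphic.

**Proposition 1** ([19, Section 4]). *A consistent trajectory $x(0),\dots,x(K)$ exists if and only if the strip $[0,K]$ has no circuit of positive weight.*

## 3. Weak consistency and the horizon

**Definition (Horizon).** The horizon $H$ is the least $K\in\mathbb N_0$ for which no consistent trajectory $x(0),\dots,x(K)$ exists. If there is no such $K$, then $H=\infty$ and the P-TEG is *weakly consistent*.

Thus $H$ is the maximum number of firings before the first token death. By Proposition 1, it is also the least width of a strip containing a positive circuit.

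### 3.1 A simple example

The following P-TEG is taken from [19]. Transitions $t_1$ and $t_2$ each have a self-loop place with one token, with windows $[2,2]$ and $[1,1]$ respectively. An empty place from $t_1$ to $t_2$ has window $[0,\gamma]$. The difference $x_2(k)-x_1(k)$ drops by one at each step and must stay in $[0,\gamma]$. Hence
$$H=\lfloor\gamma\rfloor+1.\tag{2}$$

### 3.2 The model of computation

We count operations on a real RAM: the four arithmetic operations, comparisons, and ordinary operations on indices. A bounded number of these yields a piecewise rational function of $\gamma$ with finitely many pieces, so it cannot yield (2). We must therefore allow the rounding operation $\lfloor\cdot\rfloor$, and we will use it once. An algorithm is *strongly polynomial* if its number of operations is polynomial in $n$ and, on rational input, all intermediate numbers have polynomial encoding length.

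Fix $c\in[2,3]$ such that two real $n\times n$ matrices can be max-plus multiplied deterministically in $O(n^c)$ operations. Entries $-\infty$ can be simulated by a sufficiently negative number. Set
$$\bar c=2+\frac1{4-c}.$$
Then $c\le\bar c\le3$, and $\bar c<3$ whenever $c<3$. The value $c=3$ is trivially admissible. Alman and Vassilevska Williams [1] broke the cubic barrier for polynomially bounded integers, and the following extension is now known.

**Proposition 2** ([5, Section 4]; see also [8]). *Some $c<3$ is admissible.*

## 4. Computation of the horizon

Throughout this section,
$$m=2n^2.$$
We first dispose of horizons up to $5m$. Three structural lemmas then reduce the remaining case to a ratio problem. After two algorithmic lemmas, we state the algorithm.

### 4.1 Narrow strips

If $H>2m$, let $Q_{ij}$ be the largest weight of a path from $(j,0)$ to $(i,0)$ in the strip $[-m,m]$. Paths of length zero are allowed, and $Q_{ij}=-\infty$ if there is no path. The next lemma is the fast exponentiation of [3].

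**Lemma 3.** *In $\tilde O(n^c)$ operations one can decide whether $H\le5m$, compute $H$ if so, and compute $Q$ otherwise.*

**Proof.** Widths $0$ and $1$ are tested directly. For $1\le K<H$, let $D_K$ be the $2n\times2n$ matrix of largest path weights in $[0,K]$ between nodes of columns $0$ and $K$.

Glue the graphs of $D_K$ and $D_{K'}$ along a common column. The resulting graph has $3n$ nodes. Cutting paths at their visits to the common column shows that it has a positive circuit exactly when $[0,K+K']$ does. If it has none, its star contains $D_{K+K'}$. For $K=K'=m$, the block of the star belonging to the common column is $Q$.

Any width up to $5m$ is thus tested with $O(\log n)$ stars. Binary search completes the proof. ∎

### 4.2 Straightening a positive circuit

Assume $H>2m$, and define
$$X=IQ,\qquad Y=PQ,\qquad F_t=\bigoplus_{s=0}^{t}Y^sQX^s.$$
The term $Y^sQX^s$ describes a path that moves $s$ columns to the right and comes back, making only local detours. Such paths suffice to detect the first token death. The proof uses the hill-cutting argument of Valiant and Paterson [18], which Konečný [11] applied to difference bounds relations to remove what he calls long corners.

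**Lemma 4.** *Let $H>2m$ and $t\in\mathbb N_0$. Then $F_t\notin\Gamma$ if and only if $H\le t+2m$.*

**Proof.** Each finite entry $(F_t)_{ij}$ is the weight of a path from $(j,0)$ to $(i,0)$ in $[-m,t+m]$. Hence $F_t\notin\Gamma$ implies $H\le t+2m$.

For the converse, $F_t$ is non-decreasing in $t$, so we may take $t=H-2m$. Choose a positive circuit in $[0,H]$. By minimality of $H$, it visits columns $0$ and $H$. Cut it at every visit to these columns. Replace each piece by a heaviest path with the same endpoints and with all inner nodes in $[1,H-1]$, choosing a shortest one among the heaviest. Such a path exists because $[1,H-1]$ has no positive circuit. We obtain a positive circuit $\rho$ that still visits columns $0$ and $H$.

A *peak at $z$* is a subpath in $[z-m,z]$ that starts and ends in column $z-m$ and visits column $z$. A *valley at $z$* is a subpath in $[z,z+m]$ that starts and ends in column $z+m$ and visits column $z$. We claim that
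$$\rho\text{ has no peak or valley at any }z\text{ with }m<z<H-m.\tag{3}$$

Suppose that there is such a peak, and mark one of its visits to column $z$. For each $\ell\in\{z-m,\dots,z\}$, record the row of the last visit to column $\ell$ up to the mark, and the row of the first visit from the mark onward. Since $m+1>n^2$, two columns $\ell<\ell'$ give the same pair of rows $(u,v)$. The peak therefore contains consecutive subpaths
$$(u,\ell)\xrightarrow{\ \alpha\ }(u,\ell')\xrightarrow{\ \sigma\ }(v,\ell')\xrightarrow{\ \beta\ }(v,\ell).$$
After suitable translations, both $\sigma$ and $\alpha\alpha\sigma\beta\beta$ are paths from $(u,\ell)$ to $(v,\ell)$. Both lie in $[z-m,z+m]\subseteq[1,H-1]$. If $w_\alpha+w_\beta>0$, the second is heavier than $\alpha\sigma\beta$. Otherwise, the first is shorter and at least as heavy. Either case contradicts the choice of the piece containing the peak. Valleys are symmetric, so (3) holds.

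A *crossing* is a subpath of $\rho$ that joins columns $m$ and $H-m$ and has all its inner nodes strictly between them. Crossings exist, and their directions alternate along $\rho$.

Between a rightward crossing and the next leftward one, $\rho$ starts and ends in column $H-m$ and avoids column $m$. If the leftmost column $z$ of this part satisfied $z\le H-2m$, the part would contain a valley at $z$, contrary to (3). So it lies in $[H-2m,H]$, and its weight is at most the corresponding entry of $Q$. Symmetrically, each part between a leftward crossing and the next rightward one lies in $[0,2m]$ and is bounded by an entry of $Q$.

Cut a rightward crossing at its first visits to columns $m+1,\dots,H-m$. This gives $t$ parts. The part starting in column $z$ is a path from column $z$ back to column $z$, using only columns at most $z$, followed by an arc of $I$. For $z=m$, that path has length zero. For $z>m$, it avoids column $m$, so (3) confines it to $[z-m,z]$. Each part is therefore bounded by an entry of $X$, and the crossing by the corresponding entry of $X^t$. In the same way, leftward crossings are bounded by entries of $Y^t$.

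Thus $w_\rho$ is at most the weight of a circuit that alternates between entries of $Y^tQX^t$ and entries of $Q$. Both matrices are at most $F_t$, so $F_t\notin\Gamma$. ∎

### 4.3 Replacing powers by disjoint circuits

We next simplify the powers of $X$ and $Y$. Call an $n\times n$ matrix *cyclic* if the arcs of its precedence graph form node-disjoint elementary circuits; isolated nodes are allowed. Call a list of circuits of $\mathcal G(X)$ *dominating* if:

- each member has length at most $2n$, and the total length is $O(n^2)$;
- every elementary circuit of $\mathcal G(X)$ shares a node with a member whose mean is at least its own.

Such a list will be constructed in Lemma 8. The next statement is a form of the Nachtigall and CSR expansions [15, 17]. The selection of disjoint circuits follows an idea of Nishida [16].

**Lemma 5.** *From a dominating list for $X\in\mathbb R_{\max}^{n\times n}$, one can compute in $\tilde O(n^2)$ operations a cyclic matrix $U$ such that*
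$$X^{s+2m}=X^mU^sX^m\qquad\text{for all }s\in\mathbb N_0.$$

**Proof.** Decompose each non-elementary member into elementary circuits, and add one of largest mean to the list. Sort the list as $\kappa_1,\kappa_2,\dots$ by non-increasing mean, placing elementary circuits first in case of ties. *Keep* a member if it shares no node with any earlier member. The kept circuits are disjoint. They are also elementary, because each non-elementary member is preceded by one of its own elementary circuits. Let $U$ agree with $X$ on the arcs of the kept circuits and be $-\infty$ elsewhere.

Since $U\le X$, we have $X^mU^sX^m\le X^{s+2m}$. For the reverse inequality, fix a finite entry $(X^{s+2m})_{ij}$. Every path of length $s+2m$ contains an elementary circuit, and so meets a member of the list. Choose a heaviest path $\sigma$ of this length from $j$ to $i$, and a member $\kappa_k$ meeting it, with $k$ as small as possible over all such choices. Every elementary circuit on nodes of $\sigma$ is dominated by a member that meets $\sigma$. Its mean is therefore at most that of $\kappa_k$.

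Split $\sigma=\sigma_1\sigma_2$ at a node of $\kappa_k$, and let $p=|\kappa_k|$. If $\sigma_1$ or $\sigma_2$ has length at least $np$, it visits some node at two positions congruent modulo $p$. Delete the circuit between these positions, and restore the length by inserting copies of $\kappa_k$ at the splitting node. The deleted circuit decomposes into elementary circuits on nodes of $\sigma$, so the weight does not decrease.

Repeating this operation produces a heaviest path consisting of a prefix, some copies of $\kappa_k$, and a suffix, where the prefix and suffix are shorter than $np\le m$. At least one copy of $\kappa_k$ occurs, because the total length is at least $2m$. The new path visits every node of $\kappa_k$, so the minimality of $k$ implies that $\kappa_k$ is kept. Its arcs in positions $m+1,\dots,m+s$ are then arcs of $U$, as required. ∎

### 4.4 A linear relaxation

Assume $H>5m$. Let $U$ and $V$ be cyclic matrices given by Lemma 5 for $X$ and $Y$. By Lemma 4, $F_{2m}\in\Gamma$. Define
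$$W=Y^mQX^m,\qquad Z=X^mF_{2m}^*Y^m,\qquad T_r=\bigoplus_{s=0}^{m+r}V^sWU^s.$$
Let $a_j$ be the mean of the elementary circuit of $\mathcal G(U)$ through $j$, and let $b_i$ be that of $\mathcal G(V)$ through $i$. Set these values to $-\infty$ at isolated nodes. Finally, put
$$\Delta_{ij}=\max(0,a_j+b_i),\qquad \theta^*=\sup\{\theta\ge0: Z(T_0+\theta\Delta)\in\Gamma\}.$$
The following lemma is the core of the algorithm.

**Lemma 6.** *Let $H>5m$. For every $r\in\mathbb N_0$:*

1. *$H\le5m+r$ if and only if $ZT_r\notin\Gamma$;*
2. *$T_r=T_0\oplus V^rT_0U^r$;*
3. *$T_0+(r-m)\Delta\le T_r\le T_0+(r+m)\Delta$.*

*Moreover, $H=\infty$ if and only if $\theta^*=\infty$. If both are finite, then*
$$\theta^*+4m<H\le\lfloor\theta^*\rfloor+6m+1.\tag{4}$$

**Proof.** Lemma 5 gives
$$F_{3m+r}=F_{2m}\oplus Y^mT_rX^m.$$
Since $F_{2m}\in\Gamma$, a positive circuit of this matrix must use the second term. One exists exactly when $F_{2m}^*Y^mT_rX^m\notin\Gamma$. Rotating the factors of a product preserves the existence of a positive circuit, so this is equivalent to $ZT_r\notin\Gamma$. Statement 1 now follows from Lemma 4.

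For statements 2 and 3, fix $i,j$ and put $g(s)=(V^sWU^s)_{ij}$. Then $f(r)=(T_r)_{ij}$ is the maximum of $g$ on $\{0,\dots,m+r\}$, and $(V^rT_0U^r)_{ij}$ is its maximum on $\{r,\dots,m+r\}$.

If $a_j$ or $b_i$ is $-\infty$, then $g(s)=-\infty$ for $s\ge1$ and $\Delta_{ij}=0$, so both statements hold. Otherwise, let $d\le n^2\le m$ be the product of the lengths of the two circuits. The only finite entry in column $j$ of $U^d$ is the diagonal entry $da_j$. The only finite entry in row $i$ of $V^d$ is the diagonal entry $db_i$. Hence
$$g(s+d)=g(s)+d(a_j+b_i)\qquad(s\ge0).$$
If $a_j+b_i\le0$, it follows that $f(r)=f(0)$, and both statements hold again. If $a_j+b_i>0$, the maximum defining $f(r)$ is attained in $\{r,\dots,m+r\}$. This proves statement 2 and gives $f(r+d)=f(r)+d\Delta_{ij}$. As $f$ is non-decreasing,
$$f(0)+d\lfloor r/d\rfloor\Delta_{ij}\le f(r)\le f(0)+d\lceil r/d\rceil\Delta_{ij},$$
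which proves statement 3.

By statement 1, $ZT_0\in\Gamma$. Since $\Delta\ge0$, the set defining $\theta^*$ is a closed interval starting at $0$. If $H$ is finite, take $r=H-5m$. Statements 1 and 3 give $\theta^*<r+m=H-4m$. If $\theta^*$ is finite, take $r=\lfloor\theta^*\rfloor+m+1$. Then $r-m>\theta^*$, so the same statements give $H\le5m+r$. ∎

The least common multiple of all circuit lengths in $U$ and $V$ need not be polynomial in $n$. The error in (4) is nevertheless quadratic, because each entry of $T_r$ involves only two circuits.

### 4.5 Parametric matrix products

It remains to compute dominating lists and $\theta^*$. We use Megiddo's parametric search [13] together with Fredman's sorting of differences [10]. Parametric search was combined with a slightly subcubic product in [4]; here the product is a black box.

A matrix $G(\theta)$ is *affine* if each entry is an affine function of $\theta$ or is identically $-\infty$. Suppose that a test can be run on any real number. A *bracket* is an interval $[\theta_0,\theta_1]$, with $\theta_0<\theta_1$, such that the test succeeds at $\theta_0$ and fails at $\theta_1$. Given polynomially many points, we can sort them and use $O(\log n)$ tests to *shrink* the bracket to one with none of these points in its interior.

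**Lemma 7.** *Let $G(\theta)$ be an affine $n\times n$ matrix, and let $N$ be the least power of two with $N\ge n$. With $\tilde O(n^{\bar c})$ operations and polylogarithmically many tests, one can shrink a given bracket so that $(E\oplus G(\theta))^N$ is affine on it, and compute this affine matrix. For each finite entry, a path attaining it throughout the bracket can then be listed in $O(n)$ operations.*

**Proof.** First shrink the bracket so that no diagonal entry of $G$ changes sign. Then $E\oplus G$ is affine on it. It suffices to show how to square an affine matrix $R$, finding for each $(i,j)$ an index $k$ that maximizes $R_{ik}+R_{kj}$ throughout a smaller bracket. We repeat this $\log_2N$ times and recover paths from the stored indices. Since the bracket is bounded, entries $-\infty$ can be replaced by a sufficiently negative constant while the indices are sought.

Split the indices into $\lceil n/d\rceil$ groups of size at most $d=\lceil n^{1/(4-c)}\rceil$. For each pair $k<k'$ in one group, list the $2n$ affine functions
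$$R_{ik}-R_{ik'}\quad(1\le i\le n),\qquad R_{k'j}-R_{kj}\quad(1\le j\le n).$$
Sort all lists simultaneously by sorting networks of depth $O(\log^2n)$ [2]. Before each layer, shrink the bracket with respect to the crossing points of the functions compared in that layer. Every comparison then has one outcome throughout the interior of the bracket. This takes $\tilde O(n^2d)$ operations, after which every list is sorted throughout the bracket.

For $k<k'$ in one group,
$$(R_{ik}+R_{kj})-(R_{ik'}+R_{k'j})=(R_{ik}-R_{ik'})-(R_{k'j}-R_{kj}).\tag{5}$$
The right side is a difference of two members of one list, so this affine function does not change sign on the bracket. An index that is best in its group at the midpoint is therefore best in its group throughout the bracket.

At the midpoint, compute the product restricted to each group. Using $d\times d$ blocks, this costs $O((n/d)^3d^c)$ in total. To find maximizing indices, let $\delta$ be the least positive gap in the sorted lists at the midpoint, or $1$ if there is none. By (5), distinct sums for the same entry and group differ by at least $\delta$. Add $k\delta/(n+1)$ to column $k$ of the left factor, for every $k$, and multiply again. Each entry increases by $k\delta/(n+1)$, where $k$ is its largest maximizing index in the group. Binary search recovers $k$.

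Each entry now has $\lceil n/d\rceil$ candidates. Run knockout tournaments for all entries simultaneously, shrinking the bracket before each round as above. This takes $\tilde O(n^3/d)$ operations. Since $c\ge2$, the total cost is $\tilde O(n^2d+n^3d^{c-3})=\tilde O(n^{\bar c})$. ∎

**Lemma 8.** *Each of the following can be computed in $\tilde O(n^{\bar c})$ operations:*

1. *a dominating list for any $X\in\mathbb R_{\max}^{n\times n}$;*
2. *the value $\theta^*$, given $Z$, $T_0$ and $\Delta$.*

**Proof.** (1) Delete the nodes that lie on no circuit. Let $\nu$ nodes remain, and stop if $\nu=0$. Let $N<2\nu$ be the least power of two with $N\ge\nu$. For each node $u$, let $\lambda_u$ be the largest mean of a circuit through $u$ of length at most $N$. Obtain $G(\theta)$ by subtracting $\theta$ from all arc weights. The $u$th diagonal entry of $(E\oplus G(\theta))^N$ is positive for $\theta<\lambda_u$ and zero otherwise.

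Let $\lambda$ be the $\lceil\nu/2\rceil$th largest of the $\lambda_u$. We can test whether $\theta<\lambda$ in $\tilde O(\nu^c)$ operations by counting positive diagonal entries. If the arc weights range from $w_{\min}$ to $w_{\max}$, then $[w_{\min}-1,w_{\max}]$ is a bracket.

Apply Lemma 7, obtaining $[\theta_0,\theta_1]$. All diagonal entries are affine on this bracket, so no $\lambda_u$ lies in its interior. Hence $\theta_1=\lambda$, and the diagonal entries at the two endpoints tell us how each $\lambda_u$ compares with $\lambda$. If $\lambda_u\ge\lambda$, the path attaining the $u$th diagonal entry has positive weight at $\theta_0$ and non-negative weight at $\lambda$. It is thus a circuit through $u$ of mean at least $\lambda$. List these circuits, and recurse on the subgraphs induced by
$$\{u:\lambda_u>\lambda\}\qquad\text{and}\qquad\{u:\lambda_u<\lambda\}.$$

An elementary circuit of mean greater than $\lambda$ lies in the first subgraph. Any other elementary circuit either lies in the second, or contains a node with $\lambda_u\ge\lambda$ and is dominated by the circuit listed for that node. By induction, every elementary circuit is dominated. Both subgraphs have at most $\nu/2$ nodes, so the list has total length $O(n^2)$ and the total cost is $\tilde O(n^{\bar c})$.

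(2) Let $\mathcal E$ be the matrix with all entries $-\infty$, and put
$$G(\theta)=\begin{bmatrix}\mathcal E&Z\\T_0+\theta\Delta&\mathcal E\end{bmatrix}.$$
Then $G(\theta)\in\Gamma$ if and only if $Z(T_0+\theta\Delta)\in\Gamma$. Using strongly connected components, check whether an arc with positive slope lies on a circuit. If none does, then $\theta^*=\infty$.

Otherwise, let $\delta>0$ be the slope of such an arc, and let $S$ be the sum of the absolute values of the finite entries of $G(0)$. The interval $[0,1+S/\delta]$ is a bracket for the test "$G(\theta)\in\Gamma$". After Lemma 7 is applied, all diagonal entries of the power are affine and vanish at $\theta_0$, while one is positive at $\theta_1$. That entry is positive on all of $(\theta_0,\theta_1]$, so $\theta^*=\theta_0$. ∎

### 4.6 The strongly polynomial algorithm

**Theorem 9.** *The horizon of a P-TEG with $n$ transitions and at most one initial token per place can be computed deterministically in $\tilde O(n^{2+1/(4-c)})$ operations. At most one operation is a rounding, and none is needed to decide weak consistency. In particular:*

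1. *with schoolbook products, the algorithm is strongly polynomial in the sense of Section 3.2 and takes $\tilde O(n^3)$ operations;*
2. *with the products of Proposition 2, it takes $O(n^{3-\varepsilon})$ operations for some $\varepsilon>0$.*

> **Algorithm 1: Computation of the horizon**
>
> **Input:** $A^0,A^1,B^0,B^1$. **Output:** $H$.
>
> 1. Form $P,I,C$ and set $m=2n^2$.
> 2. If $H\le5m$, return $H$. Otherwise compute $Q$ (Lemma 3).
> 3. Compute $X=IQ$, $Y=PQ$ and the cyclic matrices $U,V$ (Lemmas 8 and 5).
> 4. Compute $Z$, $T_0$ and $\Delta$.
> 5. Compute $\theta^*$ (Lemma 8). If $\theta^*=\infty$, return $\infty$.
> 6. By binary search between $\max(1,\lfloor\theta^*\rfloor-m)$ and $\lfloor\theta^*\rfloor+m+1$, find the least integer $r$ with $Z(T_0\oplus V^rT_0U^r)\notin\Gamma$. Return $5m+r$.

**Proof.** Algorithm 1 is correct by Lemmas 3 and 6. Lines 1–3 and 5 take $\tilde O(n^{\bar c})$ operations.

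For line 4, the sums $S_h=\bigoplus_{s<h}Y^sQX^s$ satisfy $S_{h+h'}=S_h\oplus Y^hS_{h'}X^h$. Hence $F_{2m}$ is obtained with $O(\log n)$ products, and the same method gives $T_0$. The remaining powers and the star also cost $O(\log n)$ products. No rounding has been used so far.

For line 6, let $L$ be the product of the lengths of all elementary circuits of $U$ and $V$. These lengths sum to at most $2n$, so $L\le4^n$. Use one rounding to compute $r_0=L\lfloor\theta^*/L\rfloor$. Since $0\le\theta^*-r_0<L$, bisection finds $\lfloor\theta^*\rfloor$ in $O(n)$ operations.

Every candidate $r$ satisfies $|r-r_0|\le L+m+1$, and every circuit length $p$ divides $r_0$. Binary long division therefore gives $r\bmod p$ in $O(n)$ operations. A path of length $r$ on that circuit consists of complete turns followed by $r\bmod p$ arcs. Thus $U^r$ and $V^r$ can be written down in $O(n^2)$ operations. There are $O(\log n)$ candidates to test, each requiring $O(\log n)$ products.

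Finally, consider rational input and schoolbook products. The finite entries of $Q,X,Y,Z,T_0$ are sums of polynomially many entries of $P,I,C$. The means $a_j,b_i$ are such sums divided by integers at most $n$. The coefficients of the affine functions in Lemma 7 are signed sums of polynomially many of these numbers, of small integers, and of the constants replacing $-\infty$, which can be chosen from the initial bracket. Every later bracket endpoint is a crossing point of two such functions, so encoding lengths do not accumulate as a bracket shrinks. Hence all endpoints, including $\theta^*$, and all values computed from them have polynomial encoding length. ∎

## 5. Arbitrary initial markings

A place with several tokens can be replaced by a chain of places with one token each, but this takes exponential space if markings are written in binary. In that setting, WC and the horizon behave very differently. The first part of the next theorem is a standard duality argument (compare [6, 12, 14]), included for contrast with the second.

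**Theorem 10.** *Consider P-TEGs with rational time windows and arbitrary markings, all written in binary.*

1. *Weak consistency is decidable in polynomial time.*
2. *Given also $K$ in binary, deciding whether $H\le K$ is PSPACE-complete.*

**Proof.** Form a multigraph on $\{1,\dots,n\}$ whose arcs carry a *shift* $s$ and a weight $w$. A place $p$ from $t_j$ to $t_i$ gives an arc $j\to i$ with $(s,w)=(\mu_p,\tau_p^-)$. If $\tau_p^+$ is finite, it also gives an arc $i\to j$ with $(s,w)=(-\mu_p,-\tau_p^+)$. Every node has a loop with $(s,w)=(1,0)$.

Consistency means that $x_i(k+s)\ge x_j(k)+w$ for every arc $j\to i$, whenever $k$ and $k+s$ lie in $\{0,\dots,K\}$. These are difference constraints, so Proposition 1 holds for the periodic graph with arcs $(j,z)\to(i,z+s)$.

(1) We have $H<\infty$ exactly when the multigraph has a circuit of zero total shift and positive weight. We claim that there is no such circuit if and only if, for each strongly connected component, the system
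$$\pi_i\ge\pi_j+w-\lambda s\qquad\text{for all arcs }j\to i\text{ of the component}$$
has a real solution $(\pi,\lambda)$. Linear programming then decides WC.

If solutions exist, summing along a circuit of zero shift shows that its weight is non-positive. If some component has no solution, Farkas' lemma gives a non-negative integer circulation $\varphi$ in it with zero shift and positive weight. Decompose $\varphi$ into elementary circuits. If all have zero shift, one of them has positive weight.

Otherwise, shifts of both signs occur. Take a circuit through all nodes of the component. If its shift is nonzero, combine copies of it with copies of a circuit whose shift has the opposite sign, so that the total shift is zero. Adding a large multiple of $\varphi$ gives a circulation with connected support, zero shift and positive weight. An Euler tour of it is the required circuit.

(2) An elementary positive circuit in $[0,K]$ has at most $n(K+1)$ arcs. It can be guessed arc by arc, storing only its first node, current node, length and weight. By Savitch's theorem, the problem is in PSPACE.

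For hardness, we use the following PSPACE-complete problem [9, Section 2 and Corollary 10]. A finite directed graph of locations has integer counter updates on its arcs, and the counter must stay in $\{0,\dots,b\}$, where $b\ge1$. All numbers are written in binary. The question is whether a configuration $(\ell_f,k_f)$ is reachable from $(\ell_0,0)$. The guards allowed in [9] can be simulated by updates, as noted there.

Add a chain from $\ell_f$ to $\ell_0$ through two new locations, with updates $-k_f$, $+b$, $-b$. It can be completed only from counter value $k_f$, and it ends with value $0$. Give its last arc weight $1$ and all other arcs weight $0$.

Build a P-TEG with one transition per location. For an arc $\ell\to\ell'$ with update $s$ and weight $w$, add:

- if $s\ge0$, a place from $t_\ell$ to $t_{\ell'}$ with $s$ tokens and window $[s+w,\infty]$;
- if $s<0$, a place from $t_{\ell'}$ to $t_\ell$ with $|s|$ tokens and window $[0,|s|-w]$.

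Take $K=b$ and substitute $y_\ell(k)=x_\ell(k)-k$. The lower bounds in the first case and the upper bounds in the second become
$$y_{\ell'}(k+s)\ge y_\ell(k)+w\qquad(k,\,k+s\in\{0,\dots,b\}).\tag{6}$$
The remaining lower bounds and the monotonicity of $x$ hold automatically if $y$ takes values in $\{0,1\}$.

If the target is reachable, a run to it followed by the new chain is a circuit of weight $1$, so (6) has no solution. If it is not reachable, set $y=1$ on the configurations reachable from $(\ell_0,0)$, and $y=0$ elsewhere. This satisfies every constraint of weight $0$. The only constraint of weight $1$ leads from an unreachable configuration to $(\ell_0,0)$, so it holds as well. Hence $H\le b$ exactly when the target is reachable. ∎

## 6. Illustrative example

We trace Algorithm 1 on the P-TEG of Section 3.1 with $\gamma\ge40$. Here $m=8$ and $H>5m$, and
$$Q=\begin{bmatrix}0&8-\gamma\\8&0\end{bmatrix},\qquad X=\begin{bmatrix}2&10-\gamma\\9&1\end{bmatrix},\qquad Y=\begin{bmatrix}-2&6-\gamma\\7&-1\end{bmatrix}.$$
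The two loops form a dominating list for both $X$ and $Y$. Thus $a=(2,1)$ and $b=(-2,-1)$, and the only nonzero slope is $\Delta_{21}=1$.

We obtain $(T_0)_{21}=24$ and $Z_{12}=16-\gamma$. The first circuit to become positive uses these two entries and has weight $40-\gamma+\theta$, so $\theta^*=\gamma-40$. Since $(T_r)_{21}=24+r$, line 6 finds $r=\lfloor\gamma\rfloor-39$ and returns $\lfloor\gamma\rfloor+1$, in agreement with (2). The search interval contains at most 18 integers, however large $\gamma$ is.

## 7. Final remarks

For P-TEGs with at most one initial token per place, the exact number of firings before the first token death can be computed in a subcubic number of operations that does not depend on the time windows. The proofs of Section 4 use no special property of $P,I,C$, so they find the narrowest strip with a positive circuit in any periodic graph defined by three such matrices. The subcubic bound relies on multiplication algorithms of mainly theoretical interest, and we have not optimized the logarithmic factors.

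We leave two questions open:

1. Can the horizon of a sparse P-TEG, with $O(n)$ places and at most one token in each, be computed in $\tilde O(n^2)$ operations?
2. Does Theorem 9 extend to the strict initial conditions of [20], under which the arrival times of the initial tokens are prescribed?
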